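\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\CL}{\mathrm{cl}}
\DeclareMathOperator{\img}{Im}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{claim}{Claim}

\title{\bf The number of freely placed actuators needed to stabilise a generic switched system}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines, up to an additive constant, how many inputs are needed to stabilise almost every discrete-time linear system with $n$ states and $N\ge2$ arbitrarily switching modes. The controller knows the active mode, and the input directions may be chosen freely. If all modes share one input matrix, the answer is $\frac{N-1}{N+1+\sqrt2}\,n$, up to an absolute constant. If each mode has its own input matrix, it is $\frac{N-1}{2N+\sqrt{2N}}\,n$, up to a constant depending only on $N$. Above these thresholds, suitable input directions and real linear feedback generically make the closed-loop matrices simultaneously triangular with prescribed real eigenvalues. Below them, with high probability, a Gaussian system of sufficiently large gain cannot be stabilised by any input directions and any causal controller, even in mean square under uniformly random switching. Lie-algebraic design thus achieves generic stabilisation with essentially as few actuators as any method. The existence proof is topological and does not provide an efficient algorithm for the input directions.
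\end{abstract}

\section{Introduction}

Our object of study is the switched system
\begin{equation}\label{eq:sys}
x_{k+1}=A_{i(k)}x_k+B_{i(k)}u_k,\qquad i(k)\in\{1,\dots,N\},\quad N\ge2,
\end{equation}
where $x_k\in\R^n$ and $u_k\in\R^m$. The switching sequence is arbitrary, and $i(k)$ is revealed to the controller at time $k$. Linear feedback $u_k=K_{i(k)}x_k$ produces the closed-loop matrices $A_i^\CL=A_i+B_iK_i$.

If the $A_i^\CL$ are stable and simultaneously triangularisable, that is, if they are stable and generate a solvable Lie algebra, then they have a common quadratic Lyapunov function (CQLF). Haimovich, Braslavsky and Felicioni \cite{HBF} turned this fact into a design method based on assigning common eigenvectors. Haimovich and Braslavsky \cite{HB10} showed that, for single-input systems, a numerical version also succeeds near every controllable system for which the exact method does.

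The method yields a transparent closed loop, but triangularisability is a very special property, and it is natural to ask what insisting on it costs. In \cite{HB11} the method is shown to succeed generically when there are many inputs. The structural condition used there reads $m>(1-1/N)n$ when every mode has $m$ inputs. By contrast, a single input controls a generic system without switching. This leaves open how much of the demand for inputs is due to the method, how much to the choice of input directions, and how much to switching itself.

\begin{problem}\label{prb}
Find the least $m$ such that, for almost every $(A_1,\dots,A_N)$, some matrices $B_i\in\R^{n\times m}$ and some controller stabilise \eqref{eq:sys} under arbitrary switching. How many more inputs are needed if the closed loop must be linear and simultaneously triangular?
\end{problem}

We treat two architectures, labelled by the number $\omega$ of input matrices to be designed. For $\omega=1$ the actuators are shared, so that $B_1=\dots=B_N$. For $\omega=N$ the $B_i$ are unrelated. In both cases we show that the answer to the first question is $\theta n$ up to a constant independent of $n$, where
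\begin{equation}\label{eq:theta}
\theta:=\frac{N-1}{N+\omega+\sqrt{2\omega}}.
\end{equation}
The answer to the second question is bounded independently of $n$. For two modes, about $0.2265\,n$ shared actuators, or $n/6$ actuators per mode, are necessary and sufficient.

Related work addresses different questions. Picchiotti, Alves Lima and Girard \cite{PLG} characterise fixed-time and arbitrarily fast stabilisability of \eqref{eq:sys} for given $B_i$. Minimal actuation has been studied for time-invariant systems \cite{Ols}, and for structural controllability of switched systems \cite{PP}, where switching helps the controller. The closest algebraic result known to us is Reineke's \cite{Rei}, which determines how nearly invariant a \emph{single} subspace of a generic matrix tuple can be, over an algebraically closed field. Problem~\ref{prb} requires a whole chain of such subspaces, over the reals. We know of no earlier determination of the thresholds \eqref{eq:theta}.

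Several of our tools are borrowed. Characteristic classes of flag manifolds were used by An and {\DJ}okovi\'c \cite{AD} to force zero patterns in matrices. The passage from a complex problem to a real one of twice the size is a principle of real enumerative geometry; see \cite{FM}. Proving a generic statement through the differential at one specially built point is the strategy used for tensor subrank in \cite{DMZ}. The main work here is to build such points with the optimal number of inputs, and to prove a matching lower bound for all controllers.

Section~\ref{sec:design} links stabilisation to a simultaneous band form. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} illustrates them, and Section~\ref{sec:concl} concludes. Theorems~\ref{thm:band} and~\ref{thm:gauss} are proved in the Appendix.

\paragraph*{Notation}
Throughout, $\omega\in\{1,N\}$. A list indexed by $i=1,\dots,N$ is \emph{admissible} if $\omega=N$, or if $\omega=1$ and all its members coincide. The Euclidean and induced norms are written $\|\cdot\|$, and the Frobenius norm $\|\cdot\|_F$. A matrix has \emph{lower bandwidth} $b$ if its $(j,k)$ entry vanishes whenever $j-k>b$. A \emph{standard Gaussian} matrix has independent real $\mathcal N(0,1)$ entries.

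\section{Input and Feedback Design}\label{sec:design}

We compare a strong design objective with two weak ones. A control is \emph{causal} if $u_k$ is a function of $x_0,i(0),\dots,i(k)$. This covers nonlinear, time-varying and dynamic controllers.

\begin{defn}
System \eqref{eq:sys} is \emph{stabilisable} if, for every $x_0$, some causal control makes the maximum of $\|x_k\|$ over all switching sequences tend to zero. It is \emph{MS-stabilisable} if, for every $x_0$, some causal control makes $\mathbb E\|x_k\|^2\to0$ when the $i(k)$ are independent and uniformly distributed.
\end{defn}

\begin{defn}
Let $\Lambda=(\Lambda_1,\dots,\Lambda_N)$ be real diagonal $n\times n$ matrices. System \eqref{eq:sys} is \emph{$\Lambda$-assignable} if there are real $K_i$ and an orthogonal $V$ such that each $V^TA_i^\CL V$ is upper triangular with diagonal part $\Lambda_i$.
\end{defn}

If $\|\Lambda_i\|<1$ for all $i$, then $\Lambda$-assignability gives a closed-loop CQLF \cite[Lemma~1]{HB10}. This implies stabilisability, which implies MS-stabilisability. For $\Lambda=0$ the closed loop is deadbeat: $x_n=0$ for every switching sequence.

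\subsection{From band form to triangularising feedback}

Suppose that the identity and the $A_i$ can be brought to band form by orthogonal equivalence. Input directions and gains can then be written down, at the price of an arbitrarily small perturbation.

\begin{lemma}\label{lem:design}
Let $1\le m<n$. Let $V$ and $U_i$ be orthogonal, with $(U_i)$ admissible, and suppose that all $U_i^TV$ and $U_i^TA_iV$ have lower bandwidth $m-1$. Then, for every $\Lambda$, there are $\hat A_i$ arbitrarily close to $A_i$ and admissible $B_i\in\R^{n\times m}$ such that the system $(\hat A_i,B_i)$ is $\Lambda$-assignable.
\end{lemma}

\begin{proof}
Put $r=n-m$. Write $V=[X\ X']$ and $\Lambda_i=\diag(\Lambda_i',\Lambda_i'')$, where $X$ and $\Lambda_i'$ have $r$ columns. Let $C_i$ consist of the last $r$ rows of $U_i^T$. By hypothesis, $C_iX$ and $C_iA_iX$ are strictly upper triangular. For $0<\epsilon<1$ define
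\[
E_i=I+\epsilon C_i^TX^T,\qquad
\hat A_i=E_i^{-1}(A_i+\epsilon C_i^T\Lambda_i'X^T),\qquad
\hat C_i=(C_iX+\epsilon I)^{-1}C_iE_i .
\]
Then $\hat A_i\to A_i$ as $\epsilon\to0$, and $\hat C_iX=I$. Moreover,
\[
T_i:=\hat C_i\hat A_iX=(C_iX+\epsilon I)^{-1}(C_iA_iX+\epsilon\Lambda_i')
\]
is upper triangular with diagonal part $\Lambda_i'$. Choose admissible $B_i$ with $\img B_i=\ker\hat C_i$, and set
\[
M_i=V\begin{bmatrix}T_i&\hat C_i(\hat A_iX'-X'\Lambda_i'')\\0&\Lambda_i''\end{bmatrix}V^T .
\]
Since $\hat C_iV=[I\ \ \hat C_iX']$, we have $\hat C_iM_i=\hat C_i\hat A_i$. Hence $M_i=\hat A_i+B_iK_i$ for some real $K_i$.
\end{proof}

\subsection{Necessity of approximate triangularisability}

In the opposite direction, a system that can be stabilised by any means lies within a fixed distance of one that can be triangularised exactly.

\begin{lemma}\label{lem:near}
If $(A_i,B_i)$ is MS-stabilisable, then there are $\hat A_i$ with $\|A_i-\hat A_i\|\le\sqrt N$ such that $(\hat A_i,B_i)$ is $0$-assignable. If some linear feedback yields a CQLF, one can achieve $\|A_i-\hat A_i\|<1$.
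\end{lemma}

\begin{proof}
We begin with the usual dynamic programming argument for jump systems \cite{CFM}. Superpose the controls that stabilise the vectors of a basis. This gives a time $T$ and a causal control, linear in $x_0$, with $\mathbb E\|x_T\|^2\le\frac12\|x_0\|^2$. Restarting it every $T$ steps gives $\sum_k\mathbb E\|x_k\|^2\le C\|x_0\|^2$ for some $C$. The optimal finite-horizon costs
\[
W_0=0,\qquad W_{k+1}(x)=\|x\|^2+\frac1N\sum_i\min_uW_k(A_ix+B_iu)
\]
are therefore a bounded nondecreasing sequence of quadratic forms. Their limit $W(x)=x^TPx$ is positive definite. It is a fixed point of the recursion, because $(1-\epsilon)W\le W_k\le W$ eventually for each $\epsilon>0$. The minimisers can be taken linear, $u=K_ix$, and so
\begin{equation}\label{eq:rho}
(A_i^\CL)^TPA_i^\CL\le\rho^2P
\end{equation}
with $\rho=\sqrt N$. A CQLF gives \eqref{eq:rho} with some $\rho<1$.

Write $P=V\diag(p_1,\dots,p_n)V^T$ with $V$ orthogonal and $p_1\le\dots\le p_n$. Put $M_i=V^TA_i^\CL V$. If $x$ is supported on its first $k$ coordinates, then \eqref{eq:rho} gives
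\[
p_k\sum_{j\ge k}(M_ix)_j^2\le\sum_jp_j(M_ix)_j^2\le\rho^2p_k\|x\|^2 .
\]
So the submatrix of $M_i$ with rows $k,\dots,n$ and columns $1,\dots,k$ has norm at most $\rho$. By Arveson's distance formula \cite{Arv}, the largest of these norms equals the distance from $M_i$ to the strictly upper triangular matrices. Taking real parts if necessary, we obtain real strictly upper triangular $T_i$ with $\|M_i-T_i\|\le\rho$. Set $\hat A_i=VT_iV^T-B_iK_i$.
\end{proof}

\begin{rem}
The conclusions of \cite{HB10} raise the question of whether an exactly triangularisable system exists near a given one. Lemma~\ref{lem:near} bounds the distance for every stabilisable system, independently of $n$ and of the size of the data. It does not assert that this distance is small enough for the algorithm of \cite{HB10} to succeed.
\end{rem}

\section{Main Results}\label{sec:main}

Two preliminary theorems lead to the solution of Problem~\ref{prb}. The first supplies the band form required by Lemma~\ref{lem:design}. It holds for all real matrices, without any genericity assumption.

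\begin{thm}\label{thm:band}
There is a constant $c>0$ depending only on $N$, with $c=18$ when $\omega=1$, for which the following holds. Let $m\ge\theta n+c$ be an integer, and let $E_i,A_i\in\R^{n\times n}$ with $(E_i)$ admissible. Then there are orthogonal $V$ and $U_i$, with $(U_i)$ admissible, such that all $U_i^TE_iV$ and $U_i^TA_iV$ have lower bandwidth $m-1$.
\end{thm}

For $\omega=1$, this is an analogue for $N+1$ matrices of the generalised Schur decomposition of a pair. The second theorem shows that, with fewer inputs, stabilisable systems are rare. Note that the $B_i$ may be chosen after the $A_i$ have been drawn.

\begin{thm}\label{thm:gauss}
Let $A_i=g\,\Gamma_i/\sqrt n$, where $g\ge1$ and the $\Gamma_i$ are independent standard Gaussian $n\times n$ matrices. Let $m\ge0$ be an integer with $d:=\theta n-m\ge6$. The probability that some admissible $B_i\in\R^{n\times m}$ make \eqref{eq:sys} MS-stabilisable is at most
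\[
C^{n^2}g^{-dn/2},
\]
where $C$ depends only on $N$.
\end{thm}

Let $m^\star$ be the least $m$ such that, for Lebesgue almost every $(A_1,\dots,A_N)$, some admissible $B_i\in\R^{n\times m}$ make \eqref{eq:sys} stabilisable. Our main result follows.

\begin{thm}\label{thm:main}
Let $N\ge2$ and $\omega\in\{1,N\}$. Take $\theta$ from \eqref{eq:theta} and $c$ from Theorem~\ref{thm:band}.
\begin{enumerate}[i)]
\item Fix $\Lambda$ and an integer $m\ge\min\{n,\theta n+c\}$. For all $(A_1,\dots,A_N)$ outside a proper algebraic set, some admissible $B_i\in\R^{n\times m}$ make \eqref{eq:sys} $\Lambda$-assignable.
\item We have
\[
\theta n-6<m^\star<\theta n+c+1 .
\]
The same bounds hold if stabilisability is replaced, in the definition of $m^\star$, by MS-stabilisability, by the existence of a linear feedback with a CQLF, or by $0$-assignability.
\item For each $\epsilon>0$ there is $g_0$, depending only on $N$ and $\epsilon$, with the following property. If $g\ge g_0$ and $n\ge6/\epsilon$, then with probability at least $1-e^{-n^2}$ the matrices of Theorem~\ref{thm:gauss} need more than $(\theta-\epsilon)n$ inputs for MS-stabilisability.
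\end{enumerate}
\end{thm}

\begin{proof}
i) If $m\ge n$, take any $B$ of rank $n$. Otherwise, Theorem~\ref{thm:band} with $E_i=I$ and Lemma~\ref{lem:design} show that the tuples with the stated property are dense. They form a semialgebraic set by the Tarski--Seidenberg theorem. The complement is then semialgebraic with empty interior, and so lies in a proper algebraic set \cite[Chapter~2]{BCR}.

ii) Part i) with $\Lambda=0$ gives the upper bound for the strongest of the four properties. If $m\le\theta n-6$, the probability in Theorem~\ref{thm:gauss} is less than one for large $g$. Hence even the weakest property fails on a set of positive measure.

iii) Adding inputs cannot destroy MS-stabilisability, so it suffices to consider $m=\lfloor(\theta-\epsilon)n\rfloor\ge0$. Then $d\ge\epsilon n\ge6$, and the bound of Theorem~\ref{thm:gauss} is at most $(Cg^{-\epsilon/2})^{n^2}$.
\end{proof}

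With shared actuators, the weakest objective and the strongest are thus separated by fewer than $25$ inputs, for all $n$ and $N$. Part iii) shows that the lower bound does not rely on systems whose norms grow with $n$, since $\|A_i\|$ is close to $2g$ for large $n$.

In part i), both the $B_i$ and the exceptional set depend on $\Lambda$, and no bound on the gains is asserted. Exact triangularisability is fragile. However, when all $\|\Lambda_i\|<1$, the resulting CQLF survives sufficiently small errors in $A_i$, $B_i$ and $K_i$, as in \cite{HB10}.

\section{Examples}\label{sec:ex}

\subsection{Values of the thresholds}

The table compares $\theta$ with the fraction $1-1/N$ in the structural condition of \cite{HB11}, where the input directions are not designed.
\begin{center}
\begin{tabular}{lccccc}
\hline
$N$&2&3&4&8&$\to\infty$\\
\hline
$1-1/N$&0.500&0.667&0.750&0.875&1\\
$\theta$ for $\omega=1$&0.227&0.369&0.468&0.672&1\\
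$\theta$ for $\omega=N$&0.167&0.237&0.277&0.350&1/2\\
\hline
\end{tabular}
\end{center}
For two modes, $1000$ states and shared actuators, Theorem~\ref{thm:main} gives $221\le m^\star\le245$. The structural condition asks for $501$ inputs.

\subsection{Choosing the input direction}

Let $A_1=\left[\begin{smallmatrix}0.5&\alpha\\0&0.5\end{smallmatrix}\right]$ and $A_2=A_1^T$. With the input matrices of \cite[Section~4.2]{HB10}, no feedback yields a CQLF at $\alpha=1.5$.

For any $\alpha\ge1$, let $t$ be a real root of $t^2+2\alpha t+1=0$, and put $v=(1,t)^T$ and $B=A_1v$. Then $A_2v$ is parallel to $B$, while $v$ is not. In the basis $(v,B)$, the first row of each $A_i$ has the form $(0,*)$, and feedback can cancel the second row. One shared actuator therefore gives a deadbeat closed loop.

\subsection{Exceptional systems}

The exceptional set in Theorem~\ref{thm:main}~i) cannot be dropped. If $A_1=2I$ and $m<n$, a nonzero left null vector of $B_1$ defines a coordinate that doubles whenever mode $1$ is active. Such a system needs $n$ inputs to be stabilisable.

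\section{Conclusions}\label{sec:concl}

Stabilising generic systems under arbitrary switching requires a fixed fraction of the state dimension in actuators, however they are placed. We have found this fraction for shared and for mode-dependent input matrices, and shown that simultaneous triangularisation attains it.

Computing the input directions efficiently, and bounding the resulting gains, remain open. So do the exact value of $m^\star$ and the architectures with $1<\omega<N$.

\appendix
\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:band}}

We first show that an open set of complex systems can be triangularised by feedback. A topological argument then converts this into a statement about all real matrices. Auxiliary symbols are local to each part of the proof.

Consider the map
\[
\Phi(S,T_i,B_i,K_i)=\big(ST_iS^{-1}+B_iK_i\big)_{i=1}^N .
\]
Here $S\in\C^{n\times n}$ is invertible, the $T_i\in\C^{n\times n}$ are upper triangular, the $B_i\in\C^{n\times m}$ are admissible, and $K_i\in\C^{m\times n}$.

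\begin{lemma}\label{lem:open}
There is $c'$ depending only on $N$, with $c'=7$ when $\omega=1$, such that the image of $\Phi$ has nonempty interior whenever $m\ge\min\{n,\theta n+c'\}$.
\end{lemma}

The case $m\ge n$ is trivial. Otherwise it suffices to find a point with $S=I$ at which the differential
\[
\big([\dot S,T_i]+\dot T_i+\dot B_iK_i+B_i\dot K_i\big)_i
\]
is onto. Under the pairing $\sum_i\tr(Y_i\,\cdot\,)$, the annihilator of its range consists of the strictly upper triangular $Y_i$ satisfying
\begin{equation}\label{eq:ann}
\sum_i[T_i,Y_i]=0,\qquad Y_iB_i=0\ \text{ for all }i,\qquad
\begin{cases}\sum_iK_iY_i=0&\text{if }\omega=1,\\ K_iY_i=0\ \text{ for all }i&\text{if }\omega=N.\end{cases}
\end{equation}
We must choose $T_i,B_i,K_i$ so that \eqref{eq:ann} has only the zero solution.

We repeatedly use the openness of full column rank. Suppose that a homogeneous linear system depends on a parameter and, after rescaling of equations and unknowns, converges to a system with only the zero solution. Then it has only the zero solution near the limit.

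\subsubsection{Proof of Lemma~\ref{lem:open} for $\omega=1$}

The unknowns in \eqref{eq:ann} will be viewed as edges of bipartite graphs, with $m$ equations at each vertex. The two claims below distribute the edges among the vertices. Put $\mu=1-1/\sqrt2$, so that $\theta=(N-1)\mu/(1+(N-1)\mu)$.

\begin{claim}\label{clm:cover}
Let $h\ge1$ and $q\ge\sqrt2(h+1)+1$ be integers. Then $\{1,\dots,q\}$ contains $h$ disjoint subsets whose sums are at least $1,3,\dots,2h-1$, respectively.
\end{claim}

\begin{proof}
Use induction on $h$. If $q\ge2h-1$, take singletons. Otherwise put $u=\lfloor q/2\rfloor$, $h'=h-u$ and $q'=u-h'$. Then $1\le h'<h$ and $\sqrt2u\ge h+1$, so
\[
q'-\sqrt2h'=(1+\sqrt2)(\sqrt2u-h)\ge1+\sqrt2 .
\]
By induction there are disjoint $J_1,\dots,J_{h'}\subset\{1,\dots,q'\}$ such that $J_i$ has sum at least $2i-1$. Use odd singletons for the targets $1,3,\dots,2u-1$. For the target $2(u+i)-1$, with $1\le i\le h'$, use $\{2(u+1-i)\}\cup2J_i$, whose sum is at least $2(u+i)$. These sets are disjoint because $u+1-i>q'$.
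\end{proof}

A \emph{height} on a graph is a real function on its vertices that takes different values at adjacent vertices. The \emph{load} of a vertex is the number of its neighbours of smaller height. Let $\mathcal H_p$ be the bipartite graph on $p$ rows and $p$ columns in which row $k$ is joined to column $j$ when $k\le j$.

\begin{claim}\label{clm:height}
The graph $\mathcal H_p$ has two heights whose loads add up to at most $2\mu p+3$ at every vertex.
\end{claim}

\begin{proof}
Let $x_a$ and $y_b$ be the row of degree $a$ and the column of degree $b$. Then $x_a$ is adjacent to $y_{p+1-t}$ exactly when $t\le a$. Put
\[
\ell=\lceil\mu p\rceil,\qquad w=2\ell+1,\qquad \nu=p-w .
\]
We bound the total load by $w\le2\mu p+3$. If $\nu\le0$, any height and its negative will do, so assume $\nu\ge1$.

We first construct integer intervals $I_a\subset[1,a]$, for $1\le a\le w$, such that
\begin{equation}\label{eq:int}
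|I_a|\le w-a,\qquad \#\{a:t\in I_a\}\ge\nu-t+1\quad(1\le t\le\nu).
\end{equation}
Put $h=\nu-\ell$. If $h\le0$, take $I_a=[1,a]$ for $a\le\nu$ and leave the other intervals empty. If $h\ge1$, put $q=\ell-h$. Since $h+1=p-3\ell$,
\[
q-\sqrt2(h+1)-1=(4+3\sqrt2)(\ell-\mu p)\ge0 .
\]
In particular $\nu<w$. For $a\le\nu$ take $I_a=[1,\min\{a,w-a\}]$. This is all of $[1,a]$ unless $a=\ell+i$ with $1\le i\le h$, in which case an interval of $2i-1$ points is missing.

For $a=\nu+1,\dots,w-1$, the permitted sizes $w-a$ are exactly $q,\dots,1$. By Claim~\ref{clm:cover}, these indices can be shared out among the $h$ missing intervals so that each is covered by its own intervals $I_a\subset[1,\nu]$. Leave unused intervals empty. Each of $[1,1],\dots,[1,\nu]$ is now covered by a separate family, which proves \eqref{eq:int}.

Let $G$ consist of the $x_a$ with $a\le w$ and the $y_b$ with $b>w$. Define the two heights on $G$ by
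\[
y_{p+1-t}\mapsto(t,\,-t),\qquad x_a\mapsto(\beta+\tfrac12,\,-\alpha+\tfrac12)\quad\text{if }I_a=[\alpha,\beta],
\]
where an empty interval is written $[1,0]$. Within $G$, the vertex $x_a$ lies above $y_{p+1-t}$ in both heights if $t\in I_a$, and in exactly one otherwise.

The complement of $G$ is its mirror image under $x_a\leftrightarrow y_a$. Give it the mirrored heights, increased by a large constant in the first height and decreased by that constant in the second. Each edge leaving $G$ then contributes one to the total load of each of its ends.

The total load of $x_a\in G$ is at most $a+|I_a|\le w$. That of $y_{p+1-t}\in G$ is at most $(p+1-t)-(\nu-t+1)=w$. The other vertices are covered by symmetry.
\end{proof}

Now let $\theta n+7\le m<n$ and $r=n-m$. Since $1+(N-1)\mu\ge N\mu$ and $7\mu>2$, we have
\begin{equation}\label{eq:mr}
m\ge(N-1)\mu r+2N .
\end{equation}
With $D_i$ diagonal of size $r$, take
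\[
B=\begin{bmatrix}0\\I_m\end{bmatrix},\qquad T_i=\begin{bmatrix}D_i&P_i\\0&0\end{bmatrix},\qquad K_i=[Q_i\ \ 0].
\]
The condition $Y_iB=0$ confines $Y_i$ to its leading $r\times r$ block, which we again call $Y_i$. System \eqref{eq:ann} becomes
\begin{equation}\label{eq:shared}
\sum_i[D_i,Y_i]=0,\qquad\sum_iQ_iY_i=0,\qquad\sum_iY_iP_i=0 .
\end{equation}
We use the first equation to remove some unknowns. The remaining entries of $Y_i$ form the edges of a subgraph of $\mathcal H_r$, which we equip with a height $\pi_i$.

\emph{$N$ odd.} Take $D_1=\diag(1,\dots,r)$ and all other $D_i=0$. The first equation says $Y_1=0$. Pair the other modes, and give each pair the two heights of Claim~\ref{clm:height} for $\mathcal H_r$.

\emph{$N$ even.} Take $D_1=\epsilon\diag(1,\dots,r)$, $D_2=\diag((-1)^k)$ and all other $D_i=0$. Divide the $(k,j)$ entry of the first equation by $\epsilon$ when $j-k$ is even, and let $\epsilon\to0$. The limit says that $Y_1$ vanishes where $j-k$ is even, and that $Y_2$ vanishes where $j-k$ is odd. It suffices to treat this limit.

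The map $k\mapsto\lceil k/2\rceil$, applied to rows and columns, sends the graphs of $Y_1$ and $Y_2$ into $\mathcal H_{\lceil r/2\rceil}$. In each graph it is injective on the neighbours of any vertex, since they have the same parity. Pull back one height of Claim~\ref{clm:height} to each of the two graphs; this does not increase loads. Pair the modes $3,\dots,N$ as before.

In both cases, the loads at any vertex, summed over the modes, total at most
\[
(N-1)\mu r+\mu+3N/2\le m,
\]
by \eqref{eq:mr}.

Choose vectors $v_{i,k}\in\C^m$, for $i\le N$ and $k\le r$, such that any $m$ or fewer are linearly independent. For $\tau>0$, let column $k$ of $Q_i$ be $\tau^{\pi_i(\text{row }k)}v_{i,k}$, and let row $j$ of $P_i$ be $\tau^{\pi_i(\text{column }j)}v_{i,j}^T$. The last two equations of \eqref{eq:shared} consist of one equation in $\C^m$ for each column and one for each row. Use the rescaled unknowns
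\[
\tau^{\min\{\pi_i(\text{row }k),\,\pi_i(\text{column }j)\}}\,(Y_i)_{kj},
\]
and let $\tau\to0$. Each unknown survives only in the equation at the higher end of its edge. Each limiting equation involves at most $m$ unknowns, multiplying distinct vectors $v_{i,k}$, so all unknowns vanish.

Fix a small $\tau$ and then, for even $N$, a small $\epsilon$. System \eqref{eq:shared} now has only the zero solution. \qed

\subsubsection{Proof of Lemma~\ref{lem:open} for $\omega=N$}

Put $\rho=\sqrt{2N}$. Here the combinatorial ingredient is a packing. It is obtained from couplings with constant sum, in the spirit of \cite{WW}.

\begin{claim}\label{clm:pack}
Let $\ell,\nu$ be positive integers with $\nu\le\rho\ell-5N$. Then $\{1,\dots,\nu\}$ can be partitioned into $\ell$ possibly empty sets, each with at most $N$ elements and with sum at most $N\ell$.
\end{claim}

\begin{proof}
We define two affine curves with parameter $t\in[0,1]$, carrying weights that sum to one. Each curve has at most $N$ coordinates, which lie in $[0,\rho]$ and sum to $N$.

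By a \emph{pair on} $[\alpha,\beta]$ we mean the two coordinates $\alpha+(\beta-\alpha)t$ and $\beta-(\beta-\alpha)t$. Write $N=h\rho+\gamma$, with $h=\lfloor\rho/2\rfloor\ge1$ and $0\le\gamma<\rho$.
\begin{itemize}
\item Let $N\ne3$. The first curve has weight $\gamma/\rho$, and consists of $h$ pairs on $[0,\rho]$ and one pair on $[0,\gamma]$. The second consists of $h-1$ pairs on $[0,\rho]$ and one pair on $[\gamma,\rho]$. The first curve is omitted if $\gamma=0$, as happens for $N=2$. For $N\ge4$ we have $2h+2\le N$.
\item Let $N=3$. The first curve has weight $2\gamma/\rho<1$ and equals $(\gamma t,\ \gamma+(\rho-\gamma)t,\ \rho-\rho t)$. The second is one pair on $[\gamma,\rho]$.
\end{itemize}

Take $t$ uniform, and add the distributions of all coordinates with the given weights. The coordinates ranging over $[0,\gamma]$ and those ranging over $[\gamma,\rho]$ contribute the same density $2/\rho$. The others are uniform on $[0,\rho]$. So the total density is constant on $[0,\rho]$. The first moment is $N=\rho^2/2$, so this constant is $1$.

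On a curve of weight $w$, take the $M=\lfloor w\ell\rfloor$ points $t=1/M,\dots,M/M$. Regard each point as a bin, whose slots have sizes equal to $\ell$ times its coordinates. There are at most $\ell$ bins. For each of the at most $2N$ coordinates, the number of slots of size at least $j$ is at least $w\ell\lambda-2$, where $\lambda$ is the length of the corresponding interval of $t$. For $j\le\nu$, the total number of such slots is therefore at least
\[
\rho\ell-j-4N\ge\nu-j+1 .
\]
Thus $\nu,\nu-1,\dots,1$ can be placed in turn into distinct slots that are large enough.
\end{proof}

Put $\ell=\lceil(n+5N)/(2N+\rho)\rceil$ and $\nu=n-2N\ell$. Then $\nu\le\rho\ell-5N$ and $(N-1)\ell\le\theta n+4N$. Also $\nu\ge1$ for all $n$ beyond some $n_0(N)$. Take $c'=\max\{4N,n_0\}$, so that $n\le n_0$ falls under the trivial case. Extra inputs can be left unused, so we may assume $m=(N-1)\ell$.

Partition $n\times n$ matrices into blocks of sizes $N\ell,\nu,N\ell$. Write $Y_i^{\alpha\beta}$ for the blocks of $Y_i$, and $X_i=Y_i^{22}$. Split $\{1,\dots,N\ell\}$ into $N$ groups of size $\ell$, with coordinate projections $\Pi_1,\dots,\Pi_N$, and let $\Omega=\diag(1,\dots,N\ell)$. Let $D_i$ be diagonal of size $\nu$, with $k$-th entry $\epsilon^k$ if $k\equiv i\pmod N$ and zero otherwise. Take
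\[
T_i=\begin{bmatrix}\epsilon^{-1}\Omega\Pi_i&H_i&0\\0&D_i&G_i\\0&0&-\Omega\end{bmatrix}.
\]
Let $B_i$ consist of the $m$ coordinate vectors of the third block that lie outside group $i$. Let $K_i$ consist of the $m$ rows of $[\,I\ \ {-F_i}\ \ 0\,]$ outside group $i$, where $\Pi_iF_i=0$. The matrices $F_i,G_i,H_i$ are chosen below and do not depend on $\epsilon$.

The conditions $Y_iB_i=0$ and $K_iY_i=0$ say that
\begin{equation}\label{eq:BK}
\begin{gathered}
Y_i^{\alpha3}=Y_i^{\alpha3}\Pi_i\quad(\alpha=1,2,3),\qquad Y_i^{11}=\Pi_iY_i^{11},\\
(I-\Pi_i)Y_i^{12}=F_iX_i,\qquad(I-\Pi_i)Y_i^{13}=F_iY_i^{23}.
\end{gathered}
\end{equation}
We examine $\sum_i[T_i,Y_i]=0$ on this subspace.

If $a<b$ and $a$ is in group $i$, then entry $(a,b)$ of block $11$ is a nonzero multiple of $(Y_i^{11})_{ab}$. Hence all $Y_i^{11}=0$. Block $33$ gives $\sum_iY_i^{33}=0$. These matrices occupy disjoint columns, so they all vanish. The remaining blocks are
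\begin{align*}
22:&\quad\textstyle\sum_i[D_i,X_i]=0,\\
12:&\quad\textstyle\sum_i\big(\epsilon^{-1}\Omega\Pi_iY_i^{12}+H_iX_i-Y_i^{12}D_i\big)=0,\\
23:&\quad\textstyle\sum_i\big(D_iY_i^{23}-X_iG_i+Y_i^{23}\Omega\big)=0,\\
13:&\quad\textstyle\sum_i\big(\epsilon^{-1}\Omega\Pi_iY_i^{13}\Pi_i+H_iY_i^{23}-Y_i^{12}G_i+Y_i^{13}\Omega\big)=0.
\end{align*}
Divide row $k$ of block $22$ by $\epsilon^k$. Multiply by $\epsilon$ all of block $12$, and those entries of block $13$ whose row and column lie in the same group. Let $\epsilon\to0$. Together with block $23$ and \eqref{eq:BK}, the limits of these equations give
\begin{equation}\label{eq:lim}
\begin{gathered}
(X_i)_{kj}=0\quad\text{if }k\equiv i\pmod N,\\
Y_i^{12}=F_iX_i,\qquad Y_i^{23}=\Big(\sum_uX_uG_u\Big)\Omega^{-1}\Pi_i,\qquad Y_i^{13}=F_iY_i^{23}.
\end{gathered}
\end{equation}
Substitute these into the other entries of block $13$. For each column $b$, lying in group $v$ say, we obtain
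\begin{equation}\label{eq:bin}
\sum_iC_{i,b}\,X_iG_ie_b=0,\qquad C_{i,b}:=(I-\Pi_v)\big(b^{-1}H_v+F_v-F_i\big),
\end{equation}
where $e_b$ is the $b$-th coordinate vector. This is a system of $m$ scalar equations. It remains to make \eqref{eq:bin} force all $X_i=0$.

Since $X_i$ is strictly upper triangular, \eqref{eq:lim} leaves at most
\[
j-1-\lfloor(j-1)/N\rfloor\le(1-1/N)j
\]
free entries in its column $j$. Take the sets $J_1,\dots,J_\ell$ of Claim~\ref{clm:pack}, and label the elements of each by distinct residues modulo $N$. If $b$ is the $s$-th index of group $v$, set $G_ie_b=e_j$, where $j\in J_s$ has label $i-v$. If there is no such element, set $G_ie_b=0$.

Every column of every $X_i$ now appears in exactly one system \eqref{eq:bin}. Each system has at most $(1-1/N)N\ell=m$ unknowns, and contains at most one column of each $X_i$.

For fixed $b$, the rows of $C_{1,b},\dots,C_{N,b}$ outside group $v$ can be prescribed arbitrarily. Indeed, on the rows of a group $u\ne v$ we have $F_u=0$. On those rows we take $F_i=C_{u,b}-C_{i,b}$ and $H_v=b\,C_{v,b}$.

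Hence, for each $b$, system \eqref{eq:bin} has full column rank for a nonempty Zariski open set of $(F_i,H_i)_i$. Choose a point in the intersection of these finitely many sets. Then all $X_i=0$, and \eqref{eq:lim} gives $Y_i=0$. So \eqref{eq:ann} has only the zero solution for small $\epsilon$. \qed

\subsubsection{From an open complex set to all real matrices}

\begin{claim}\label{clm:euler}
Suppose that the image of $\Phi$ has nonempty interior for the dimensions $(n,m)$. Let $E_i,A_i\in\R^{2n\times2n}$ with $(E_i)$ admissible. Then there are orthogonal $V$ and admissible orthogonal $U_i$ such that all $U_i^TE_iV$ and $U_i^TA_iV$ have lower bandwidth $2m+1$.
\end{claim}

\begin{proof}
We may assume $m<n-1$, since otherwise there is nothing to prove.

\emph{The complex Euler class.} Let $\mathcal M$ be the product of $1+\omega$ manifolds of complete flags in $\C^n$. Write a point of $\mathcal M$ as a flag $\mathcal F$ and an admissible list of flags $\mathcal G^i$. Let $\mathcal W$ be the space of complex $n\times n$ tuples $(E_i,A_i)$ with $(E_i)$ admissible. The conditions
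\[
E_i\mathcal F_k+A_i\mathcal F_k\subset\mathcal G^i_{k+m}\qquad(1\le i\le N,\ 1\le k\le n-m)
\]
define a holomorphic subbundle of $\mathcal M\times\mathcal W$. Let $\mathcal E$ be the quotient bundle. Each element of $\mathcal W$ gives a holomorphic section of $\mathcal E$, and these sections span every fibre.

Let $A_i=ST_iS^{-1}+B_iK_i$, and let the $E_i$ be invertible and admissible. Then the section given by $(E_i,E_iA_i)$ has a zero: take $\mathcal F_k$ to be spanned by the first $k$ columns of $S$, and choose flags with $\mathcal G^i_{k+m}\supset E_i(\mathcal F_k+\img B_i)$.

By hypothesis these tuples fill an open subset of $\mathcal W$. By parametric transversality, one of them gives a section transverse to the zero section. Its zero set is a nonempty compact complex submanifold of the K\"ahler manifold $\mathcal M$, and so has nonzero rational homology class. This class is Poincar\'e dual to the Euler class of $\mathcal E$, which is therefore nonzero.

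As a smooth bundle, $\mathcal E$ is a sum of line bundles $\mathrm{Hom}(\mathcal F_k/\mathcal F_{k-1},\mathcal G^i_j/\mathcal G^i_{j-1})$, one for each of the $N+\omega$ matrices and each position with $j-k>m$. Let $x_k$ and $y^i_j$ be the first Chern classes of the successive quotients. The Euler class is
\[
f(x,y)=\prod_{i=1}^{\omega}\ \prod_{j-k>m}(y^i_j-x_k)^{1+N/\omega}.
\]
Let $\mathcal I\subset\Q[x,y]$ be the ideal generated by the elementary symmetric polynomials $\sigma_1,\dots,\sigma_n$ in each of the $1+\omega$ sets of variables. These generators vanish in the cohomology of $\mathcal M$. Hence $f\notin\mathcal I$.

\emph{The real Euler class.} Let $\mathcal M_\R$ be the product of $1+\omega$ copies of $SO(2n)/SO(2)^n$, whose points are represented by $V$ and the $U_i$. Consecutive pairs of columns define oriented plane bundles, with Euler classes $\xi_k$ for $V$ and $\zeta^i_j$ for $U_i$. By Borel's theorem \cite{Bor}, the rational cohomology ring of the first factor is
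\[
\Q[\xi]\big/\big(\sigma_1(\xi^2),\dots,\sigma_{n-1}(\xi^2),\ \xi_1\cdots\xi_n\big),
\]
where $\xi^2=(\xi_1^2,\dots,\xi_n^2)$. The same holds for the other factors, and the ring of $\mathcal M_\R$ is the tensor product.

Consider the $2\times2$ blocks of $U_i^TE_iV$ and $U_i^TA_iV$ in block positions $j-k>m$, counting the common $E_i$ once when $\omega=1$. They form a section of a sum of bundles of real linear maps between these planes. Each such bundle splits into complex linear and antilinear maps, and so has Euler class $(\zeta^i_j-\xi_k)(\zeta^i_j+\xi_k)$. The whole sum has Euler class $f(\xi^2,\zeta^2)$.

Suppose that this class were zero. Write $f(\xi^2,\zeta^2)$ as a polynomial combination of Borel's generators, and keep only the monomials that are even in every variable. A multiple of $\sigma_s(\xi^2)$ becomes an even multiple of $\sigma_s(\xi^2)$. A multiple of $\xi_1\cdots\xi_n$ becomes an even multiple of $\sigma_n(\xi^2)$. The same applies to each $\zeta^i$. It follows that $f\in\mathcal I$, a contradiction.

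The section therefore has a zero. At that point all $2\times2$ blocks with $j-k>m$ vanish, which gives lower bandwidth $2m+1$.
\end{proof}

To finish the proof of Theorem~\ref{thm:band}, we may assume $n\ge2$. Put $n'=\lfloor n/2\rfloor$ and $m'=\lceil\theta n'+c'\rceil$. Lemma~\ref{lem:open} and Claim~\ref{clm:euler} apply to $(n',m')$. If $n$ is odd, apply them to the matrices with the first row and last column deleted, and use $1\oplus U_i$ and $V\oplus1$. In either case we obtain lower bandwidth
\[
2m'+2<\theta n+2c'+4 .
\]
With $c=2c'+4$, this is at most $m-1$ for every integer $m\ge\theta n+c$. For $\omega=1$ we get $c=18$. \qed

\subsection{Proof of Theorem~\ref{thm:gauss}}

Below, $C$ denotes constants that depend only on $N$ and may change from line to line. Put $\eta=1/g$. Since $d\le n$, we may assume $\eta\le1/4$ by enlarging $C$.

Lemma~\ref{lem:near} forces an approximate band form, and we compare the number of conditions this imposes with the number of free parameters. To reach the sharp constant, we use only part of the zero pattern.

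\subsubsection{The pattern}

Set
\[
\ell=\frac m{N-1},\quad a=\lceil\omega\ell\rceil,\quad a'=\lceil\ell\rceil,\quad \nu=n-m-a-a',\quad s=\nu+a,\quad s'=\nu+a' .
\]
Put $L=N+\omega+\sqrt{2\omega}\ge4$ and $t=d/(2\theta)\ge3$. Then $n=L\ell+2t$, and hence
\begin{equation}\label{eq:nu}
\nu-1\ge\sqrt{2\omega}\,\ell+2t-3\ge\sqrt{2\omega}\,\ell+t .
\end{equation}

Let $\mathcal P$ be the space of real $n\times n$ matrices vanishing at all positions $(j,k)$ with
\[
j-k>m,\qquad k\le s,\qquad j>n-s' .
\]
There are $z=ss'-\nu(\nu+1)/2$ such positions. Write $\delta(M)$ for the Frobenius distance from $M$ to $\mathcal P$.

The space $\mathcal P$ is invariant under right multiplication by upper triangular matrices. It is also invariant under right multiplication by $H$ and left multiplication by $H'$, where
\[
H=O(a)\times\{I_\nu\}\times O(n-s),\qquad H'=O(n-s')\times\{I_\nu\}\times O(a').
\]
The codimension of $H$ in $O(n)$ is $s(n-a)-\nu(\nu+1)/2=z+ms$. Likewise, that of $H'$ is $z+ms'$. Define
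\[
\kappa=(N+\omega)z-(z+ms)-\omega(z+ms').
\]

\begin{claim}\label{clm:kappa}
$\kappa\ge dn/2$.
\end{claim}

\begin{proof}
Both $s-\omega\ell$ and $s'-\ell$ are at least $\nu$. By \eqref{eq:nu},
\begin{align*}
\frac\kappa{N-1}&=(s-\omega\ell)(s'-\ell)-\omega\ell^2-\frac{\nu(\nu+1)}2\\
&\ge\frac{(\nu-1)^2}2-\omega\ell^2\ \ge\ \frac{t(t+2\ell)}2 .
\end{align*}
Since $n=L\ell+2t\le L(t+2\ell)/2$, we obtain $\kappa\ge(N-1)tn/L=dn/2$.
\end{proof}

\subsubsection{The probability estimate}

Suppose that admissible $B_i$ make the system MS-stabilisable. Take $\hat A_i$ from Lemma~\ref{lem:near}, and let $V$ be the triangularising orthogonal matrix. QR factorisation of $[B_i\ V]$ gives admissible orthogonal $U_i$ with the following property: for $k\le n-m$, the span of the first $k+m$ columns of $U_i$ contains $\img B_i$ and the first $k$ columns of $V$.

Then $U_i^TV$ and $U_i^T\hat A_iV$ have lower bandwidth $m$. Since $\|A_i-\hat A_i\|_F\le\sqrt{nN}$,
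\begin{equation}\label{eq:ev1}
\delta(U_i^TV)=0,\qquad\delta(U_i^T\Gamma_iV)\le\eta n\sqrt N\qquad\text{for all }i .
\end{equation}
Let $\mathcal A$ be the event that \eqref{eq:ev1} holds for some orthogonal $V$ and admissible orthogonal $U_i$. It is closed, and it suffices to bound its probability.

Draw $\tilde V$ and an admissible list $(\tilde U_i)$ as $1+\omega$ independent Haar orthogonal matrices, independent of the $\Gamma_i$. Let $\mathcal B$ be the event that
\begin{equation}\label{eq:ev2}
\delta(\tilde U_i^T\tilde V)\le2\eta\sqrt n,\qquad
\delta(\tilde U_i^T\Gamma_i\tilde V)\le\eta\big(n\sqrt N+2\|\Gamma_i\|_F\big)\qquad\text{for all }i .
\end{equation}
We bound $\Prob(\mathcal B)$ from both sides.

\emph{Lower bound.} We use Szarek's entropy estimate \cite{Sza}. For an absolute constant $C_0$ and $0<\eta\le1$, the least number of operator-norm balls of radius $\eta$ covering $O(p)$ lies between $C_0^{-p^2}\eta^{-\dim O(p)}$ and $C_0^{p^2}\eta^{-\dim O(p)}$.

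Thus each ball of radius $\eta$ in $O(n)$ has Haar measure at least $C^{-n^2}\eta^{\dim O(n)}$. Also, $H$ contains at least $C^{-n^2}\eta^{-\dim H}$ points at mutual distances greater than $2\eta$. So the $\eta$-neighbourhood of any coset $VH$ has measure at least $C^{-n^2}\eta^{z+ms}$. The same holds for $H'$, with $s'$ in place of $s$.

Given \eqref{eq:ev1}, the inequalities \eqref{eq:ev2} hold whenever $\tilde V$ is within $\eta$ of $VH$ and each $\tilde U_i$ is within $\eta$ of $U_iH'$. By Fubini's theorem,
\begin{equation}\label{eq:low}
\Prob(\mathcal B)\ge\Prob(\mathcal A)\,C^{-n^2}\eta^{(z+ms)+\omega(z+ms')}.
\end{equation}

\emph{Upper bound.} The $\omega$ matrices $\tilde U_i^T\tilde V$ are Haar distributed, the $N$ matrices $\tilde U_i^T\Gamma_i\tilde V$ are standard Gaussian, and all of them are independent.

For a standard Gaussian $\Gamma$, the variable $\delta(\Gamma)^2$ is chi-square with $z$ degrees of freedom. Markov's inequality applied to $\exp(-\delta(\Gamma)^2/(200\eta^2))$ gives
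\begin{equation}\label{eq:small}
\Prob\big(\delta(\Gamma)\le\eta R\big)\le(10\eta)^z\exp(R^2/200)\qquad(R\ge0).
\end{equation}

Let $\Gamma'$ be the orthogonal projection of $\Gamma$ onto $\mathcal P$. It is independent of $\delta(\Gamma)$. Since $\eta\le1/4$, the inequality $\delta(\Gamma)\le\eta(n\sqrt N+2\|\Gamma\|_F)$ implies $\delta(\Gamma)\le\eta R$ with $R=2n\sqrt N+4\|\Gamma'\|_F$. Here
\[
R^2/200\le0.04\,Nn^2+0.16\,\|\Gamma'\|_F^2,\qquad
\mathbb E\exp\big(0.16\|\Gamma'\|_F^2\big)\le0.68^{-n^2/2}.
\]
By \eqref{eq:small}, each Gaussian condition in \eqref{eq:ev2} has probability at most $C^{n^2}\eta^z$.

For the Haar conditions, write $\Gamma=QT$, with $Q$ orthogonal and $T$ upper triangular with positive diagonal. Then $Q$ is Haar distributed and independent of $T$. Since $\mathbb E\|\Gamma\|\le2\sqrt n$ \cite{DS}, we have $\|T\|\le4\sqrt n$ with probability at least $1/2$. Also $\delta(QT)\le\delta(Q)\|T\|$, because $\mathcal PT\subset\mathcal P$. Therefore
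\[
\Prob\big(\delta(Q)\le2\eta\sqrt n\big)\le2\,\Prob\big(\delta(\Gamma)\le8\eta n\big)\le C^{n^2}\eta^z .
\]

Altogether, $\Prob(\mathcal B)\le C^{n^2}\eta^{(N+\omega)z}$. Combining this with \eqref{eq:low} and Claim~\ref{clm:kappa} gives
\[
\Prob(\mathcal A)\le C^{n^2}\eta^\kappa\le C^{n^2}g^{-dn/2},
\]
which proves Theorem~\ref{thm:gauss}. \qed

\end{document}
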